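# The Minimax Number of Dominated Queries in Preference-Cone-Guided Online Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Online preference alignment can save annotations by not comparing responses that are dominated under the user's preference cone. For linear scores with $p$ features, $d$ objectives and gap $\Delta$, Zhang et al. (2026) bound the number of dominated queries by $O(\kappa dp^2\log^2T/\Delta^2)$, under a coverage assumption with constant $\kappa$. In this paper, we remove that assumption and determine the optimal rate. For pools of $N$ responses and unit noise, it is

$$\min\Big\{T,\ \Big(\frac{d\min\{N,p\}\,p^2\,T}{\Delta^4}\Big)^{1/3},\ \frac{p^2}{\Delta^2}\Big\}$$

up to logarithmic factors that do not involve $T$. We propose *audited cone filtering* (ACF), which attains this rate for adaptively changing pools and cones without knowing $\Delta$ or $T$. The matching lower bound holds for a fixed cone. Our upper bound also improves the known gap-dependent bounds for scalar linear contextual bandits with adaptive action sets. ACF is not computationally efficient, but a variant that uses only ridge regression attains the horizon-free term.

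## 1 Introduction

Preference feedback is expensive, so an online alignment method must choose its comparisons carefully. MPG-DPO (Zhang et al., 2026) predicts several scores for each candidate response, discards candidates that are confidently dominated under a learned cone, and queries a pair of survivors. Its main theorem bounds the number of queries that still contain a dominated response.

That theorem has three limitations. It assumes that the queried pair covers the uncertainty of a dominating response, which the selection rule does not ensure. Its bound grows with $T$ and is linear in $d$. It is also vacuous until $T$ exceeds about $dp^2/\Delta^2$, even for small pools.

Two lines of work on scalar linear bandits offer partial remedies. One bounds the number of suboptimal actions by $\widetilde O(p^2/\Delta^2)$ (He et al., 2021; Zhang et al., 2023; Oh and Lee, 2026). The other exploits small action sets: Jin (2026) proves regret $\widetilde O(N^{1/4}\sqrt{pT})$ for $N\le p$, which gives $\widetilde O(N^{1/4}\sqrt{pT}/\Delta)$ suboptimal actions. Neither treats pairs or several objectives. This leaves the question: *how many dominated queries are unavoidable, as a function of the horizon, the pool size and the number of objectives?*

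In this paper, we answer it up to logarithmic factors. The table assumes unit noise and $N\le p$, and hides logarithms.

| Work | Setting | Rounds with a gap of at least $\Delta$ |
|---|---|---|
| Zhang et al. (2026) | pairs, $d$ objectives, coverage | $\kappa dp^2/\Delta^2$ |
| He et al. (2021); Zhang et al. (2023); Oh and Lee (2026) | one action, $d=1$ | $p^2/\Delta^2$ |
| Jin (2026) | one action, $d=1$ | $N^{1/4}\sqrt{pT}/\Delta$ |
| **This paper** | pairs, $d$ objectives | $\min\{(dNp^2T/\Delta^4)^{1/3},\ p^2/\Delta^2\}$ |

For example, take constant $d,N$ and $T=p^2/\Delta^2$. The bound for MPG-DPO is then vacuous, while ours is $\widetilde O(p^{4/3}/\Delta^2)$. For $d=1$, our bound is polynomially smaller than both scalar bounds when $p\sqrt N/\Delta^2\ll T\ll p^4/(N\Delta^2)$.

Our method stops collecting regression data before confidence intervals become narrow enough to be useful. The errors that remain can be removed by a few corrections of the ridge estimate, an idea due to Jin (2026). We find these corrections through occasional random audits, using an aggregation rule that counts inaccurate predictions directly. Balancing audits against corrections produces the cube root.

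## 2 Preliminaries

This section fixes the score model and the notion of dominance.

### 2.1 Online Preference Alignment

In round $t$, a pool of $N\ge2$ responses arrives with features $\phi_{t,i}\in\mathbb R^p$ and latent scores

$$\mu_{t,i}=\theta^{*\top}\phi_{t,i}\in[0,1]^d,\qquad \|\phi_{t,i}\|_2\le1,\qquad \|\theta^*\|_F\le S .$$

We write $\theta^*_c$ for column $c$ of $\theta^*$. Querying a pair reveals a preference label and a noisy score vector $z$ for each of its members. Each noise coordinate is centered and $\sigma$-sub-Gaussian, conditionally on the past, the pool and the learner's choices in the round. The bounds $S,\sigma>0$ are known.

The labels drive the updates of the policy and of the cone. Like the proof of Zhang et al. (2026), our analysis does not use the form of these updates. The pool and the cone may depend on $\theta^*$ and on the whole past, provided they are fixed before the learner acts in the round.

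### 2.2 Preference Cone

The cone of round $t$ is given by a known matrix $\mathbf W_{t-1}$ with nonzero rows $\mathbf w_k^\top$.

**Definition 1 (Dominance and signed gap).** Response $j$ *dominates* $i$ if $\mathbf W_{t-1}(\mu_{t,j}-\mu_{t,i})$ is nonnegative and nonzero. An undominated response is *optimal*. Define

$$m_t(u)=\min_k\frac{\mathbf w_k^\top u}{\|\mathbf w_k\|_1},\qquad s_t(i)=\max_{j\ne i}m_t(\mu_{t,j}-\mu_{t,i}).$$

The function $m_t$ is $1$-Lipschitz in the $\ell_\infty$ norm. A response with $s_t(i)>0$ is dominated, and one with $s_t(i)<0$ is optimal. Dominance is a strict partial order, so every dominated response has an optimal dominator.

**Assumption 1 (Gap).** Every dominated response has $s_t(i)\ge\Delta>0$.

This is the gap assumption of Zhang et al. (2026). We need it only to translate our bounds into their regret.

## 3 Our Approach

We first state the performance measure, then describe the estimators and the selection rule, and finally give the guarantees.

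### 3.1 Problem Formulation

In each round the learner queries a pair or *skips* the pool. Skipping corresponds to the resampling step of MPG-DPO. Let $\operatorname{Regret}^{01}(T)$ count the rounds $t\le T$ whose queried pair contains a dominated response. This is the regret of Zhang et al. (2026) with the worst choice of designated response, except that $T$ also counts skipped pools. Since skipping should not be free, we bound a two-sided quantity.

**Definition 2 (Mistakes).** Round $t$ is an *$\varepsilon$-mistake* if the learner queries a response with $s_t(i)\ge\varepsilon$, or skips a pool containing two responses with $s_t(i)\le-\varepsilon$. Let $M_T(\varepsilon)$ count these rounds up to $T$.

Under Assumption 1, $\operatorname{Regret}^{01}(T)\le M_T(\Delta)$.

**Remark 1 (MPG-DPO needs coverage).** Take $d=1$, $\mathbf W=1$, no noise, $\theta^*=(\Delta,\Delta)^\top$, and features $0,0,e_1,e_2$ in every round. The ridge estimate starts at zero, so MPG-DPO removes nothing. Its trade-off criterion is zero for the first two responses and negative for every other pair. It queries those two, learns nothing, and has regret $T$. Removing coverage therefore requires a new selection rule.

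### 3.2 Score Estimation

An estimator has a target accuracy $\varepsilon\in(0,1]$ and is called on a set $A$ of responses from the current pool. It either *requests* the score of one member or *returns* predictions $\hat\mu(i)$ for all members. The predictions are *accurate* if $\|\hat\mu(i)-\mu_i\|_\infty\le\varepsilon$ for all $i\in A$. We drop the round index and put

$$a=\frac\varepsilon4,\quad \lambda=\frac{\varepsilon^2}{S^2},\quad v=1+\frac{\sigma^2}{\varepsilon^2},\quad B=1+\frac{\sigma^2p}{\varepsilon^2},\quad \bar N=\min\{N,\ p(1+\sigma^{-2})\}.$$

**Audited estimator.** Its parameters are $\gamma,r\in(0,1]$ and a number of calls $H$. It stores a matrix $V$, initially $\lambda I_p$. For each objective $c$ it stores a countably supported distribution $\nu_c$ on $\mathbb R^p$, initially the point mass at zero. A call has four steps.

1. *Regression.* If some $i\in A$ has $\|\phi_i\|_{V^{-1}}>\gamma$, request it. Set $V\leftarrow V+\phi_i\phi_i^\top$, move every atom $\theta$ of $\nu_c$ to $\theta+V^{-1}\phi_i(z[c]-\phi_i^\top\theta)$, and end the call.

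2. *Branching.* Replace $\nu_c$ by the law of the following modification of $\theta\sim\nu_c$. Stop with probability $H/(H+1)$. Otherwise draw $i\in A$ and a sign uniformly, add $\pm a\gamma^{-2}V^{-1}\phi_i$ to $\theta$, and repeat.

3. *Prediction.* Let $\psi(u)=\operatorname{sign}(u)\min\{1,(|u|/a-2)_+\}$. For $y\in[0,1]^A$, define
$$\tilde h_i(\theta,y)=\psi\big(\operatorname{clip}_{[0,1]}(\phi_i^\top\theta)-y_i\big),\qquad h=\tilde h/\max\{1,\|\tilde h\|_1\}.$$
Choose the lexicographically smallest $y^c$ with
$$\int h(\theta,y^c)\,d\nu_c(\theta)=0. \tag{1}$$

4. *Audit.* With probability $1-r$, return $\hat\mu(i)=(y_i^c)_{c\le d}$. Otherwise request a random response $I$, form the vectors $\xi^c\in[-\frac12,\frac12]^A$ defined below, and update
$$d\nu_c(\theta)\leftarrow\big(1+\langle h(\theta,y^c),\xi^c\rangle\big)\,d\nu_c(\theta). \tag{2}$$

A solution of (1) exists by Brouwer's theorem. Indeed, $y\mapsto y+a\int h(\theta,y)\,d\nu_c$ is continuous, and it maps the cube into itself because $h_i>0$ forces $y_i<1-2a$ and $h_i<0$ forces $y_i>2a$. By (1), update (2) preserves total mass.

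The audit has two cases.

- If $\bar N=N$, draw $I$ uniformly from $A$. Only $I$ is *measured*, with $\hat z_I=z[c]$. Put $\varsigma^2=\sigma^2$.
- Otherwise draw $I$ from a distribution $\pi$ on $A$ such that $Q=\sum_i\pi_i\phi_i\phi_i^\top$ has range $\operatorname{span}\{\phi_i\}$ and $\max_i\phi_i^\top Q^\dagger\phi_i\le p$. Such a distribution exists by Kiefer and Wolfowitz (1960). Every $i$ is measured, with $\hat z_i=\phi_i^\top Q^\dagger\phi_I\,z[c]$. Put $\varsigma^2=p(1+\sigma^2)$.

With $\eta=a/(4(a^2+\varsigma^2))$, set $\xi_i^c=\operatorname{clip}_{[-1/2,1/2]}(\eta(\hat z_i-y^c_i))$ if $i$ is measured, and $\xi_i^c=0$ otherwise.

**Certified estimator.** For a confidence parameter $\delta\in(0,1)$, define

$$\zeta_H=\frac{\delta\varepsilon}{8dH},\qquad \Gamma(\gamma)=\log\Big(e+\frac{2S^2}{\varepsilon^2\gamma^2}\Big),\qquad \beta(\gamma,\zeta)=\varepsilon^2+2\sigma^2\Big(p\,\Gamma(\gamma)+\log\frac1\zeta\Big).$$

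This estimator uses the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma^2\beta(\gamma,\zeta_1)\le\varepsilon^2$. It performs Step 1 only. If no request is made, it returns the predictions of its single atom, which is the ridge estimate.

**Levels.** Level $\ell\ge1$ has accuracy $\varepsilon=\varepsilon_\ell=2^{-\ell}$. It divides its calls into epochs of lengths $H=1,2,4,\dots$, with budgets

$$b_H=(d\bar Nv^2p^2H)^{1/3}.$$

At the start of an epoch it applies the first rule that fits.

- If $b_H\ge pB$, it switches permanently to a fresh certified estimator.
- If $b_H\ge H$, it requests an arbitrary member of $A$ at every call of the epoch.
- Otherwise it runs a fresh audited estimator with $\gamma^2=p/b_H$ and $r=b_H/H$.

In the last case $b_H^3\ge p^2H>p^2b_H$, so $\gamma<1$.

### 3.3 Response Pair Selection

The pool passes through levels of increasing accuracy.

> **Algorithm 1: Audited cone filtering, round $t$.**
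> Set $A_1=[N]$, $\varepsilon_0=1$ and $f_0(i)=(\frac12,\dots,\frac12)$. For $\ell=1,\dots,t$:
> 1. Call level $\ell$ on $A_\ell$. If it requests $i$, query $i$ with any other member of $A_\ell$, give it the score of $i$, and end the round.
> 2. Otherwise let $f_\ell(i)$ be the coordinatewise projection of $\hat\mu(i)$ onto the $\ell_\infty$ ball of radius $\varepsilon_{\ell-1}$ around $f_{\ell-1}(i)$.
> 3. Set $A_{\ell+1}=\{i\in A_\ell:\ m_t(f_\ell(j)-f_\ell(i))\le2\varepsilon_\ell\text{ for all }j\in A_\ell\}$.
> 4. If $|A_{\ell+1}|<2$, skip the pool and end the round.
>
> If the loop finishes, query any pair in $A_{t+1}$.

The free choices may follow any rule, including a trade-off criterion. We also consider two variants. **Forced ACF** queries any pair in $A_\ell$ instead of skipping. **Safe ACF** uses the certified estimator at every level from the start.

### 3.4 Theoretical Analysis

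Below, $C$ denotes a universal constant, and

$$\Lambda(\varepsilon)=\log\Big(e+\frac{pdN(1+S)(1+\sigma)}{\varepsilon\delta}\Big),$$

$$U_T(\varepsilon)=\min\Big\{(d\bar Np^2T)^{1/3}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)^{2/3},\ p+\frac{\sigma^2p^2}{\varepsilon^2}\Big\}.$$

**Theorem 1 (Upper bounds).** *Each statement holds with probability at least $1-\delta$, simultaneously for all $T\ge1$ and $\varepsilon\in(0,1]$.*

*(a) ACF satisfies $M_T(\varepsilon)\le C\Lambda(\varepsilon)^3U_T(\varepsilon)$.*

*(b) For Forced ACF, the same bound holds for the number of $\varepsilon$-mistakes in rounds whose pool has at least two optimal responses.*

*(c) Safe ACF never removes an optimal response, and $M_T(\varepsilon)\le C\Lambda(\varepsilon)^2(p+\sigma^2p^2/\varepsilon^2)$. Here $N$ may be replaced by $1$ in $\Lambda$.*

**Remark 2.** Take $\varepsilon=\Delta$ under Assumption 1. Part (c) keeps the filtering guarantee of MPG-DPO and improves its bound of order $\kappa p(S^2+\sigma^2dp\log T)\log T/\Delta^2$. Coverage and the horizon disappear, and $d$ enters only logarithmically. Parts (a) and (b) add the cube-root term, at the price of occasionally removing an optimal response. If every pool has two optimal responses, part (b) bounds exactly the original regret, with $T$ equal to the number of queries.

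**Theorem 2 (Lower bound).** *There are universal constants $c_*,p_0>0$ with the following property. Let*

$$p\ge p_0,\quad d\ge2,\quad N\ge3,\quad 0<\Delta\le\frac{\min\{1,\sigma\}}{200},\quad S\ge\Delta\sqrt{pd},\quad T\ge\frac{\sigma^2p}{\Delta^2}.$$

*For every learner, even one that knows $\Delta$ and $T$, there is an environment with Gaussian noise and $\mathbf W_t=I_d$ in which*

$$\mathbb E M_T(\Delta)\ge\frac{c_*}{\log p}\min\Big\{T,\ \Big(\frac{\sigma^4d\min\{N,p\}p^2T}{\Delta^4}\Big)^{1/3},\ \frac{\sigma^2p^2}{\Delta^2}\Big\}.$$

*Every pool has exactly two optimal responses. Both have $s_t\le-\Delta$, and all others have $s_t\ge\Delta$. After decreasing $c_*$, the same lower bound on $M_T(\Delta)$ holds with probability at least $c_*/p^2$.*

For learners that never skip, $M_T(\Delta)=\operatorname{Regret}^{01}(T)$ in these environments. Since also $M_T\le T$, the two theorems match up to logarithms whenever $N\le p$ or $\sigma\ge1$. In particular, the factor $d^{1/3}$ is necessary even for a fixed cone.

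**Proposition 1 (Scalar bandits).** *Consider linear contextual bandits with $N$ adaptively chosen actions, means in $[0,1]$ and $\sigma=1$. Put $N'=\min\{N,p\}$. One algorithm, knowing neither $T$ nor the gap, has with probability at least $1-\delta$ regret $\widetilde O(N'^{1/4}\sqrt{pT})$. On the same event, if all positive gaps are at least $\Delta$, its regret is*

$$\widetilde O\big(\min\{(N'p^2T/\Delta)^{1/3},\ p^2/\Delta\}\big).$$

Appendix A proves Theorem 1 and Proposition 1. Appendix B proves Theorem 2.

## 4 Related Work

**Pareto learning.** Ma et al. (2026) study indicator regret under a fixed preference cone. Zhang et al. (2026) introduce the learned cone and the pair-selection problem considered here.

**Horizon-free bounds.** Multi-level elimination goes back to Auer (2002) and Chu et al. (2011). He et al. (2021) and Zhang et al. (2023) use separate data sets at each level to obtain horizon-free bounds. Theorem 1(c) adapts that technique to cones and pairs. Oh and Lee (2026) show that regret $p^2/\Delta$ is optimal for exponentially large action sets. The cube-root regime concerns smaller sets.

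**Adaptive action sets.** The closest work technically is Jin (2026). We take from it the repair of a ridge estimate along displayed features, the planting of a Gaussian feature correlated with the posterior error, and the accounting of posterior precision. Its bounds are scalar and gap-independent. Our upper bound replaces its bandit master by (1) and (2), which give a mistake bound from an only approximately correct comparator. Our lower bound makes plants rare and long-lasting, and spreads them across objectives.

**Prediction with limited feedback.** Experts indexed by correction times appear in Ben-David et al. (2009), and random audits in apple tasting (Helmbold et al., 2000). Choosing a prediction at which bets cancel is the principle of defensive forecasting (Vovk et al., 2005). Lemma 1 uses the method of mixtures as in Abbasi-Yadkori et al. (2011).

## 5 Conclusion

We determined the number of unavoidable dominated queries up to logarithms, without a coverage assumption. It grows first linearly, then as $T^{1/3}$, and finally stays at order $p^2/\Delta^2$.

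The results are theoretical and are relative to the cones presented to the learner. The lower bound ranges over all environments of Section 2, and does not assert that DPO updates generate the hard pools. An efficient algorithm for the cube-root regime remains open, as does the exact noise dependence when $N>p$ and $\sigma\ll1$.

## Appendix A. Proof of Theorem 1

We use Ville's inequality: a nonnegative supermartingale starting at $Y_0$ ever exceeds $Y_0/\zeta$ with probability at most $\zeta$. The symbol $\lesssim$ hides universal constants. Statements about an estimator hold conditionally on the history at its creation.

### A.1 Technical Lemmas

Fix an estimator and an objective $c$. For the analysis, define a *reference* $\theta^\circ$ that starts at zero and follows the regression updates. In Step 2, while some $i\in A$ has $u=\phi_i^\top(\theta^\circ-\theta_c^*)$ with $|u|>a$, take the smallest such $i$ and make the *repair*

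$$\theta^\circ\leftarrow\theta^\circ-\operatorname{sign}(u)\,a\gamma^{-2}V^{-1}\phi_i .$$

Let $J$ count the repairs so far and put $\Phi=\|\theta^\circ-\theta_c^*\|_V^2$. Since $\|\phi_i\|_{V^{-1}}\le\gamma$ in Step 2, a repair changes $\Phi$ by

$$-2a|u|\gamma^{-2}+a^2\gamma^{-4}\|\phi_i\|^2_{V^{-1}}\le-a^2/\gamma^2. \tag{3}$$

Thus each call has finitely many repairs, after which the reference is within $a$ of $\mu_i[c]$ for every $i\in A$. The repairs are determined before the audit coin is drawn. For the certified estimator, $J=0$ and $\theta^\circ$ is the ridge estimate.

**Lemma 1 (Regression and repairs).** *Step 1 makes at most $4p\Gamma(\gamma)/\gamma^2$ requests. With probability at least $1-\zeta$, at all times,*

$$\Phi+Ja^2/\gamma^2\le\beta(\gamma,\zeta).$$

**Proof of Lemma 1.** Let $n$ be the number of these requests so far and $D=\log\det(V/\lambda)$. Each request multiplies $\det V$ by at least $1+\gamma^2$, so $n\le2D/\gamma^2$. The arithmetic–geometric mean inequality gives $D\le p\log(1+n/(p\lambda))$. For $x=D/p>0$, it follows that

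$$e^{x/2}\le\frac{e^x-1}{x}\le\frac2{\lambda\gamma^2}.$$

Hence $D\le2p\Gamma(\gamma)$, which proves the first claim.

Put $w=V(\theta^\circ-\theta_c^*)$. A regression step with feature $\phi$ and noise $\epsilon$ adds $\phi\epsilon$ to $w$ and $\phi\phi^\top$ to $V$. Moreover,

$$\frac{e^{\Phi/(2\sigma^2)}}{\sqrt{\det V}}=(2\pi)^{-p/2}\int_{\mathbb R^p}\exp\Big(\frac{x^\top w}{\sigma}-\frac{x^\top Vx}2\Big)\,dx .$$

By sub-Gaussianity, the step does not increase the integrand in conditional expectation. Together with (3), this shows that

$$\exp\Big(\frac{\Phi+Ja^2/\gamma^2}{2\sigma^2}-\frac D2\Big)$$

is a supermartingale. Initially $\Phi\le\lambda S^2=\varepsilon^2$. Ville's inequality and the bound on $D$ finish the proof. ∎

**Lemma 2 (Audits).** *Let $E_c$ count the calls that reach Step 3 and have $|y_i^c-\mu_i[c]|>\varepsilon$ for some $i\in A$. With probability at least $1-\zeta$, throughout the first $H$ calls,*

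$$E_c\le\frac{128\bar Nv}{r}\Big(1+J\log\big(2N(H+1)\big)+\log\frac1\zeta\Big).$$

**Proof of Lemma 2.** Write $h=h(\theta^\circ,y^c)$ and $\xi=\xi^c$. Let $\Pi$ be the product of the factors $1+\langle h,\xi\rangle$ over the audits so far.

Suppose the reference makes $j$ repairs in a call. The branching step makes exactly these moves and then stops with probability at least $\frac H{H+1}(2N(H+1))^{-j}$. Regression steps do not reduce the mass at the reference. By induction,

$$1\ge\nu_c(\{\theta^\circ\})\ge e^{-1}\big(2N(H+1)\big)^{-J}\,\Pi. \tag{4}$$

We next show that $\Pi$ grows on inaccurate calls. If $h_i\ne0$, the clipped prediction of the reference differs from $y_i^c$ by more than $2a$, and from $\mu_i[c]$ by at most $a$. Therefore

$$\operatorname{sign}(h_i)\,(\mu_i[c]-y_i^c)\ge a .$$

On a call counted by $E_c$, some $|\tilde h_i|$ equals one, so $\|h\|_1=1$.

Given that $i$ is measured, $\hat z_i$ has mean $\mu_i[c]$ and variance at most $\varsigma^2$. This is immediate for the uniform audit. For the other audit, the mean is $\phi_i^\top Q^\dagger Q\theta_c^*=\mu_i[c]$, and the second moment is at most $(1+\sigma^2)\phi_i^\top Q^\dagger\phi_i\le\varsigma^2$.

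The function $F(x)=1/(1+\operatorname{clip}_{[-1/2,1/2]}(x))$ is nonincreasing and satisfies $F(x)\le1-x+2x^2$. For $|x|\le\frac12$, this follows from $F(x)=1-x+x^2/(1+x)$. For $x>\frac12$ the quadratic is at least $1$, and for $x<-\frac12$ it is at least $2$.

By monotonicity, we may lower the mean of $\operatorname{sign}(h_i)(\hat z_i-y_i^c)$ to $a$. For $h_i\neq0$ this gives

$$\mathbb E\Big[\frac1{1+\operatorname{sign}(h_i)\xi_i}\ \Big|\ i\text{ measured}\Big]\le1-\eta a+2\eta^2(a^2+\varsigma^2)=1-\frac1{8(1+16\varsigma^2/\varepsilon^2)} .$$

In the uniform audit, $i$ is measured with probability at least $1/\bar N$ and $\varsigma^2=\sigma^2$. In the other audit it is always measured and $\varsigma^2=\bar N\sigma^2$. In both cases, the expectation given an audit is at most $1-1/(128\bar Nv)$.

Since $\|h\|_1\le1$, convexity gives

$$\frac1{1+\langle h,\xi\rangle}\le1-\|h\|_1+\sum_i\frac{|h_i|}{1+\operatorname{sign}(h_i)\xi_i}.$$

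Averaging over the audit coin, a call multiplies $1/\Pi$ by at most $1-r\|h\|_1/(128\bar Nv)$ in conditional expectation. Hence $\Pi^{-1}\exp(rE_c/(128\bar Nv))$ is a supermartingale starting at one. Ville's inequality and (4) prove the claim. ∎

Define the *cost* of a level as the number of its calls that make a request or return inaccurate predictions.

**Lemma 3 (Cost of a level).** *With probability at least $1-\delta$, the following hold for every level, where $\varepsilon=\varepsilon_\ell$ and $\Lambda=\Lambda(\varepsilon)$.*

*(i) Its certified estimator is always accurate and costs at most $Cp\Lambda(1+\sigma^2p\Lambda/\varepsilon^2)$. Here $N$ may be replaced by $1$ in $\Lambda$.*

*(ii) For every $T$, its first $T$ calls cost at most $C\Lambda^2U_T(\varepsilon)$.*

**Proof of Lemma 3.** For a certified estimator, apply Lemma 1 to each objective with $\zeta_1$. For an audited epoch, apply Lemmas 1 and 2 to each objective with $\zeta_H$. Also, $\exp(\#\text{audits}-2r\cdot\#\text{calls})$ is a supermartingale, so the epoch has at most $2rH+\log(1/\zeta_H)$ audits except with probability $\zeta_H$. The total failure probability is at most

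$$\sum_{\ell\ge1}\Big(d\zeta_1+\sum_{H=1,2,4,\dots}3d\zeta_H\Big)\le\frac{7\delta}8 .$$

(i) Each coordinate of a returned prediction has error at most $\gamma\sqrt\Phi\le\gamma\sqrt{\beta(\gamma,\zeta_1)}\le\varepsilon$.

To bound $\gamma^{-2}$, try a dyadic $\gamma_0$ with $\gamma_0^{-2}\in[G,4G)$, where $G=C_1(1+\sigma^2p\Lambda/\varepsilon^2)$. Then $\Gamma(\gamma_0)+\log(1/\zeta_1)\le C_2\Lambda+\log C_1$ for a universal $C_2$. Choosing $C_1\ge2(C_2+\log C_1)$ gives $\beta(\gamma_0,\zeta_1)\le G\varepsilon^2$. Thus $\gamma\ge\gamma_0$, and Lemma 1 gives the cost bound. The pool size was not used.

(ii) Consider an epoch with $b=b_H<pB$. If $b\ge H$, it costs at most $b$. Otherwise it is audited. Since $H\le b^3<(pB)^3$ and $\gamma^{-2}=b/p<B$, each of $\Gamma(\gamma)$, $\log(1/\zeta_H)$ and $\log(2N(H+1))$ is $O(\Lambda)$.

Regression requests and audits together then number $O(\Lambda b)$. Lemma 1 gives

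$$J\le16\beta(\gamma,\zeta_H)\gamma^2/\varepsilon^2\lesssim\Lambda Bp/b .$$

Using $Bp/b>1$, $B\le vp$ and Lemma 2, we obtain

$$\sum_cE_c\lesssim\frac{d\bar NvH}{b}\cdot\frac{\Lambda^2Bp}{b}\le\Lambda^2\,\frac{d\bar Nv^2p^2H}{b^2}=\Lambda^2b .$$

So each epoch before the switch costs $O(\Lambda^2b_H)$.

An epoch reached within $T$ calls has $H\le T$, and the budgets grow geometrically. These epochs therefore cost $O(\Lambda^2\min\{b_T,pB\})$ in total. If the switch occurs, then $pB\le b_T$, and (i) adds $O(\Lambda^2pB)$. Finally, $\min\{b_T,pB\}=U_T(\varepsilon)$. ∎

**Lemma 4 (Filtering).** *Suppose that no level $\ell\le L$ incurs a cost in round $t$. For the sets formed in that round:*

*(i) no optimal response is removed at a level $\ell\le L$;*

*(ii) every $i\in A_{L+1}$ has $s_t(i)\le4\varepsilon_L$;*

*(iii) no response with $s_t(i)\le-6\varepsilon_L$ is removed at any level.*

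**Proof of Lemma 4.** By induction, $\|f_\ell(i)-\mu_i\|_\infty\le\varepsilon_\ell$ for $\ell\le L$, because each projection is onto a box containing $\mu_i$. If $j$ removes $i$ at such a level, then $m_t(\mu_j-\mu_i)>0$. This proves (i).

For (ii), suppose that $s_t(i)>0$. The maximum defining it is attained at an optimal $j$, since replacing $j$ by a dominator cannot lower the margin. By (i), $j\in A_L$. As $i$ survives, $s_t(i)\le m_t(f_L(j)-f_L(i))+2\varepsilon_L\le4\varepsilon_L$.

A response as in (iii) is optimal, so it survives the first $L$ levels. For $\ell>L$ and $j\in A_\ell$, the projections give

$$\|f_\ell(j)-\mu_j\|_\infty\le\varepsilon_L+\sum_{\ell'\ge L}\varepsilon_{\ell'}=3\varepsilon_L .$$

Hence $m_t(f_\ell(j)-f_\ell(i))\le s_t(i)+6\varepsilon_L\le0$ for every $j\ne i$ in $A_\ell$. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 3, and choose $L$ with $\varepsilon/16<\varepsilon_L\le\varepsilon/8$. Then $L\lesssim\Lambda(\varepsilon)$.

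Consider a round $t\ge L$ in which no level up to $L$ incurs a cost. Any pair queried by ACF lies in $A_{L+1}$, so its signed gaps are at most $\varepsilon/2$. If the pool has two responses with $s_t\le-\varepsilon$, neither is removed, so the pool is not skipped. The round is therefore not an $\varepsilon$-mistake, and

$$M_T(\varepsilon)\le L+\sum_{\ell\le L}\big(\text{cost of level }\ell\text{ in rounds }1,\dots,T\big). \tag{5}$$

Each level is called at most once per round. Lemma 3(ii) bounds each summand by $C\Lambda(\varepsilon)^2U_T(\varepsilon)$, proving (a).

For (b), suppose the pool has two optimal responses. By Lemma 4(i), the condition $|A_{\ell+1}|<2$ can hold in such a round only for $\ell>L$. The forced pair then lies in $A_\ell\subseteq A_{L+1}$, so the same count applies.

For (c), every returned prediction is accurate, so no optimal response is ever removed. Insert Lemma 3(i) into (5) and use $\sum_{\ell\le L}\varepsilon_\ell^{-2}\lesssim\varepsilon^{-2}$. ∎

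### A.3 Proof of Proposition 1

Duplicate every action and run Forced ACF with $d=1$ and $\mathbf W_t=1$. Play the requested action if there is one, and otherwise either member of the pair. The algorithm uses only requested scores, so bandit feedback suffices.

Every pool has two optimal members, and $s_t(i)$ is the usual suboptimality gap. By Theorem 1(b), the number $n(\varepsilon)$ of plays with gap at least $\varepsilon$ satisfies

$$n(\varepsilon)=\widetilde O\big(\min\{(N'p^2T)^{1/3}\varepsilon^{-4/3},\ p^2\varepsilon^{-2}\}\big).$$

The regret equals $\int_0^1n(\varepsilon)\,d\varepsilon$. Under a gap $\Delta$, it is $\Delta n(\Delta)+\int_\Delta^1n(\varepsilon)\,d\varepsilon$, which gives the second bound. For the first, use $n(\varepsilon)\le T$ below $\min\{1,N'^{1/4}\sqrt{p/T}\}$ and the cube-root bound above it. ∎

## Appendix B. Proof of Theorem 2

We repeat each pool for a block of rounds. Occasionally, a candidate in the pool is planted to dominate a known fallback response. The learner must then either test candidates in many blocks or miss a plant for a whole block. Notation in this appendix is local.

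### B.1 Construction

**Parameters.** Take $K_0=160000$, then $c_0>0$ sufficiently small, then $p_0$ sufficiently large. Put $k=\lfloor p/3\rfloor\geq p/4$, $d'=\min\{d,p^2\}$, $N'=\min\{N,p\}$, $\tau=T\Delta^2/\sigma^2$, and

$$Q=\min\{\tau,\ (d'N'p^2\tau)^{1/3},\ p^2\}\ge p .$$

Replacing $d'$ by $d$ does not change $Q$, since $(p^4\tau)^{1/3}\ge\min\{\tau,p^2\}$. Define

$$m=\frac{c_0Q}{\log p},\qquad n=\min\Big\{N-2,\Big\lfloor\frac{c_0p}{\log p}\Big\rfloor\Big\},\qquad G=\Big\lfloor\frac mn\Big\rfloor,\qquad \rho^2=K_0\max\Big\{\frac m{k^2},\frac{\log p}k\Big\},$$

$$\alpha=\frac{20\Delta}{\rho k},\qquad q=\min\Big\{\frac12,\frac{d'}{20\rho^2G}\Big\},\qquad L=\frac{n\sigma^2}{16000\Delta^2},\qquad R=\Big\lceil\frac{16L}q\Big\rceil .$$

There will be $G$ blocks of length $R$, each with $n$ candidates and plant probability $q$. The definitions give

$$\frac m2\le Gn\le m,\quad G\le p^2,\quad n\ge\frac{c_0N'}{3\log p},\quad \rho^2\le\frac12,\quad q\ge\frac1{10p^2},\quad L\geq1,\quad R\le\frac{17L}q .$$

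The blocks fit within the horizon. Indeed, $Q^3\le d'N'p^2\tau$ and $Q^2\le\tau^{1/2}(d'N'p^2\tau)^{1/2}\le d'N'p\tau$. Hence

$$\frac{20\rho^2Gm}{d'}\le\frac{60K_0\log p}{c_0d'N'}\max\Big\{\frac{m^3}{k^2},\frac{m^2\log p}k\Big\}\le240K_0c_0\,\tau\le\tau .$$

Since also $2m\le\tau$, we have $m/q\le\tau$. Thus $GR\le17GL/q\le\sigma^2m/(q\Delta^2)\le T$.

**Responses.** Fix unit vectors $u_1,\dots,u_{d'}\in\mathbb R^k$ whose pairwise inner products have absolute value at most $1/6$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Draw independent $\theta_1,\dots,\theta_{d'}\sim\mathcal N(0,I_k)$, and set $u_c=\theta_c=0$ for $c>d'$. Using $1+2k\le p$ feature coordinates, let

$$\theta^*_c=\big(12\Delta,\ 12\Delta u_c,\ 2\sqrt k\,\alpha\theta_c\big).$$

If all $\|\theta_c\|_2^2\le2k$, then $\|\theta^*\|_F\le(24+57/\rho)\Delta\sqrt d\le\Delta\sqrt{pd}\le S$.

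Blocks are assigned objectives $c\in[d']$ cyclically. A block with objective $c$ uses the following responses.

| Response | Feature | Score in objective $c'$ |
|---|---|---|
| Anchor | $(\frac12,0,0)$ | $6\Delta$ |
| Fallback | $(\frac1{12},\frac{u_c}2,0)$ | $7\Delta$ if $c'=c$; in $[0,2\Delta]$ otherwise |
| Candidate $x$ | $(\frac13,0,\frac x{2\sqrt k})$ | $4\Delta+\alpha\theta_{c'}^\top x$ |

A pool consists of the anchor, the fallback, and candidates $x_1,\dots,x_n$, padded to size $N$ by candidates with $x=0$. It is *blank* if all candidates have $x=0$. Score noises are independent $\mathcal N(0,\sigma^2)$, and preference labels are constant.

**Ideal experiment.** Let $\mathcal H_b$ contain the history before block $b$, including the earlier plant indices defined next. Given $\mathcal H_b$, the columns will be independent Gaussians. Write $\mathcal N(\bar\theta,\Sigma)$ for the posterior of the block's column $\theta_c$.

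The block is *active* if $\operatorname{tr}\Sigma^{-1}\le3k$. An inactive block is blank. In an active block, draw a plant index $I$, equal to $0$ with probability $1-q$ and otherwise uniform on $[n]$. Draw $x_j\sim\mathcal N(0,I_k)$ independently for $j\ne I$. If $I\ne0$, put

$$x_I=\rho(\theta_c-\bar\theta)+(I_k-\rho^2\Sigma)^{1/2}g,\qquad g\sim\mathcal N(0,I_k).$$

Each score and each plant is a linear Gaussian observation of a single column. The other factors in the likelihood of the history do not involve the columns. This proves the claim about the posterior by induction.

Observing a candidate $x$ adds $\alpha^2xx^\top/\sigma^2$ to the precision of every column. A plant adds $\rho^2(I_k-\rho^2\Sigma)^{-1}\preceq2\rho^2I_k$ to the precision of its own column. In particular, $0\prec\Sigma\preceq I_k$, and active blocks have $\operatorname{tr}\Sigma\ge k^2/\operatorname{tr}\Sigma^{-1}\ge k/3$.

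### B.2 Technical Lemmas

Fix an active block and condition on $\mathcal H_b$. Whatever the value of $I$, the vectors $x_j$ are independent standard Gaussians. Gaussian conditioning shows that $\theta_c=\theta^{(I)}$, where

$$\theta^{(0)}=\bar\theta+\Sigma^{1/2}Z,\qquad \theta^{(i)}=\bar\theta+\rho\Sigma x_i+(\Sigma-\rho^2\Sigma^2)^{1/2}Z .$$

Here $Z$ is standard Gaussian, and $I$, $Z$, the $x_j$ and the other columns are independent. Let $\omega$ collect $Z$, the $x_j$ and the other columns. Put $E=(\Sigma-\rho^2\Sigma^2)^{1/2}-\Sigma^{1/2}$, whose operator norm is at most $\rho^2\le\rho$.

Call the block *good* if, for all $j$, all $i\neq j$ and all $c'\ne c$,

$$\|x_j\|_2^2\le2k,\qquad x_j^\top\Sigma x_j\ge k/4,\qquad \alpha|x_j^\top\theta^{(0)}|\le\Delta/2,\qquad \alpha|x_j^\top\theta_{c'}|\le\Delta/2,$$

$$|x_j^\top\Sigma x_i|\le10\sqrt{k\log p},\qquad |x_j^\top EZ|\le10\rho\sqrt{k\log p}.$$

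Goodness depends only on $(\mathcal H_b,\omega)$. Let $\mathcal F$ be the event that some active block is not good or some $\|\theta_c\|_2^2>2k$.

**Lemma 5 (Regularity).** *$\mathbb P(\mathcal F)\le p^{-10}$.*

**Proof of Lemma 5.** Lemma 1 of Laurent and Massart (2000) implies that a standard Gaussian $x\in\mathbb R^k$ and a matrix $0\preceq\Sigma\preceq I_k$ satisfy

$$\mathbb P(\|x\|_2^2>2k)\le e^{-k/8},\qquad \mathbb P\big(x^\top\Sigma x<\operatorname{tr}\Sigma-k/12\big)\le e^{-k/576}.$$

These bounds handle the first two conditions and the norms of the columns. They also handle the norm of $\theta^{(0)}$, which has the same law as $\theta_c$ given $\mathcal H_b$.

Each remaining condition concerns the inner product of a standard Gaussian with an independent vector. When the relevant squared norms are at most $2k$, the Gaussian tail bound gives failure probability at most $2p^{-25}$. For the conditions involving $\alpha$, we use $2k\alpha^2\le800\Delta^2/(K_0\log p)$. A union bound over $O(p^5)$ conditions completes the proof. ∎

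**Lemma 6 (One block).** *A good active block satisfies the feature, score and gap conditions for every value of $I$. Its number $X_b$ of $\Delta$-mistakes satisfies $\mathbb E[X_b\mid\mathcal H_b,\omega]\ge L/2$.*

**Proof of Lemma 6.** The feature norms are at most one. For $i,j\in[n]$, let

$$D_{ij}=\alpha x_j^\top(\theta^{(i)}-\theta^{(0)})=\alpha\big(\rho x_j^\top\Sigma x_i+x_j^\top EZ\big).$$

For large $p$, goodness gives

$$4.5\Delta\le D_{ii}\le40.5\Delta,\qquad |D_{ij}|\le400\Delta\sqrt{(\log p)/k}\le\Delta/2\quad(i\ne j).$$

Since $n\le c_0p/\log p$ and $c_0$ is small, $\sum_iD_{ij}^2\le2000\Delta^2$ for every $j$.

All candidate scores lie in $[3\Delta,5\Delta]$, except that a planted candidate has score in $[8\Delta,45\Delta]$ in objective $c$. Thus all scores lie in $[0,1]$.

The anchor beats every unplanted candidate by $\Delta$ in all objectives. It also beats every other response by $\Delta$ in each objective other than $c$, and such an objective exists because $d\ge2$. If $I=0$, the fallback beats every other response by $\Delta$ in objective $c$. If $I=i$, candidate $i$ does so, and it beats the fallback by $\Delta$ in all objectives.

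The optimal pair is therefore the anchor and the fallback if $I=0$, and the anchor and candidate $I$ otherwise. The stated gaps hold, and any decision other than querying this pair is a $\Delta$-mistake.

Condition on $(\mathcal H_b,\omega)$, and let $P_i$ be the law of the block given $I=i$. Let $n_j$ count the queries containing candidate $j$. Under $P_0$, we have $\sum_jn_j\le2X_b$.

If $\mathbb E_0X_b\ge L$, the claim follows from $1-q\ge\frac12$. Otherwise, the chain rule for relative entropy gives

$$\frac1n\sum_{i=1}^n\mathrm{KL}(P_0\|P_i)=\frac1{2n\sigma^2}\sum_j\mathbb E_0[n_j]\sum_iD_{ij}^2\le\frac{2000\Delta^2L}{n\sigma^2}=\frac18 .$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Markov's inequality gives

$$\frac1n\sum_iP_0(n_i\ge R/2)\le\frac{4L}{nR}\le\frac14 .$$

Hence $\frac1n\sum_iP_i(n_i<R/2)\ge\frac12$. Under $P_i$ we have $X_b\ge R-n_i$. The conditional expectation of $X_b$ is therefore at least $qR/4\ge L$. ∎

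### B.3 Proof of Theorem 2

It suffices to treat deterministic learners, because the prior and the environment do not depend on the learner's strategy. Put $X=\sum_bX_b$, and suppose for a contradiction that $\mathbb EX\le GL/8$ in the ideal experiment.

Let $O$ count the observations of candidates with $x\ne0$, and let $P$ count the plants. Outside $\mathcal F$, every such observation in an unplanted block belongs to a mistake. Thus $O\le2X+2RP$ there, and

$$\mathbb E[O\,\mathbf 1_{\mathcal F^c}]\le GL/4+2RqG\le35GL\le\frac{\sigma^2}{20\alpha^2}.$$

The last inequality uses $Gn\le m\le\rho^2k^2/K_0$.

Fix a block, and let $P'$ count the earlier plants in its objective. At most $G/d'$ earlier blocks have that objective, so $\mathbb EP'\le qG/d'\le1/(20\rho^2)$. Outside $\mathcal F$,

$$\operatorname{tr}\Sigma^{-1}\le k+2k\alpha^2O/\sigma^2+2k\rho^2P' .$$

Inactivity then requires $O>\sigma^2/(2\alpha^2)$ or $P'>1/(2\rho^2)$. By Markov's inequality, each possibility contributes probability at most $1/10$. The block is therefore active and good with probability at least $1/2$. Lemma 6 gives $\mathbb EX\ge GL/4$, a contradiction. Hence $\mathbb EX>GL/8$.

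It remains to make the environment valid on every outcome. If some $\|\theta_c\|_2^2>2k$, replace all $\theta_c$ by zero and use blank pools throughout. Otherwise follow the ideal experiment, but switch permanently to blank pools at the start of the first active block that is not good. The environment can test goodness before presenting the pool, since it knows the columns and its own draws. After $G$ blocks, use blank pools.

Blank pools satisfy all the required conditions, and this environment agrees with the ideal one outside $\mathcal F$. Its number $X'$ of mistakes in the first $GR$ rounds therefore satisfies

$$\mathbb EX'\ge\frac{GL}8-p^{-10}GR\ge\frac{GL}9,$$

where we used $GR\le170p^2GL$. Since $X'\le GR$, it also follows that $\mathbb P(X'\ge GL/18)\ge1/(3060p^2)$.

Finally,

$$GL\ge\frac{m\sigma^2}{32000\Delta^2}=\frac{c_0}{32000\log p}\cdot\frac{\sigma^2Q}{\Delta^2},$$

and $\sigma^2Q/\Delta^2$ is the minimum in the theorem. Averaging over the prior yields a fixed $\theta^*$ with $\mathbb P(X'\ge GL/18)\ge1/(3060p^2)$, and a fixed $\theta^*$ with $\mathbb EX'\ge GL/9$.

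To obtain one parameter for both statements, note that the implication from the expectation bound to the probability bound used only $X'\le GR$. It therefore applies to the second parameter as well. ∎
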